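# Exchangeably weighted bootstraps without the $L_{2,1}$ condition: sharp dimension bounds and critical approximation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the $L_{2,1}$ condition on exchangeable bootstrap weights is needed for a function class of given size. Over classes of linear dimension $d$, weights of variance at most one can make the expected norm of the bootstrap process exceed the largest expected norm of the empirical process by a factor of order $(d/\log d)^{1/6}$, and by no more. If the empirical process is measured in root mean square, the exponent is $1/8$. In both cases we find the worst factor, up to universal constants, for every individual weight vector.

It follows that, with the other conditions of Præstgaard and Wellner retained, the $L_{2,1}$ condition can be deleted for all countable Donsker classes with mean $d$-dimensional approximation error $O(d^{-\alpha})$ if and only if $\alpha>1/6$. For root mean square error and a square integrable envelope, the criterion is $\alpha>1/8$, and convergence is then almost sure. Below the critical rates we give a substitute condition, which is sufficient in general and necessary for iid weights and for permuted deterministic weights.

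## 1. Introduction.

Let $X_1,X_2,\dots$ be iid with law $P$, and let $\mathbb X_n=\sqrt n(\mathbb P_n-P)$ be the empirical process indexed by a class $\mathcal F$. A weighted bootstrap draws weights $W_{n1},\dots,W_{nn}$ independently of the data and imitates $\mathbb X_n$ by

$$\hat{\mathbb X}_n=\sum_{i=1}^n a_{ni}\delta_{X_i},\qquad a_{ni}=\frac{W_{ni}-1}{\sqrt n}.\tag{1.1}$$

Multinomial weights give the bootstrap of Efron (1979), and Dirichlet weights give that of Rubin (1981). Giné and Zinn (1990) proved that Efron's bootstrap is consistent over suitably measurable Donsker classes. Præstgaard and Wellner (1993), cited below as PW, extended this to exchangeable weights.

One hypothesis of PW is a bound on $\|W_{n1}\|_{2,1}=\int_0^\infty\sqrt{\Pr(W_{n1}>y)}\,dy$, which asks for slightly more than a variance. It enters through a version of the Pisier–Fernique inequality [Giné and Zinn (1984), Lemma 2.9], which gives

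$$E\|\hat{\mathbb X}_n\|_{\mathcal F}\le C\,\|W_{n1}\|_{2,1}\,\sup_k E\|\mathbb X_k\|_{\mathcal F}.\tag{1.2}$$

The two extreme cases are understood. For a single function the $L_{2,1}$ norm plays no role [Hájek (1961), Mason and Newton (1992)]. For iid multipliers in arbitrary Banach spaces, Ledoux and Talagrand (1986) showed that it cannot be weakened.

Later work uses other information about the class. Han and Wellner (2019) refine (1.2) through the growth of $E\|\mathbb X_k\|_{\mathcal F}$ in $k$; when only the supremum is known, their bound returns the $L_{2,1}$ norm. Mendelson (2016) assumes more than two moments of the multipliers, together with regularity of the class. Maillard and Saumard (2026) give concentration inequalities for the exchangeable bootstrap. We know of no earlier determination of the dependence on dimension.

If $\mathcal F$ spans $d$ dimensions, a comparison with a Euclidean norm allows $\|W_{n1}\|_{2,1}$ in (1.2) to be replaced by $\sqrt d$ times the standard deviation of $W_{n1}$. We show that the best factor is $(d/\log d)^{1/6}$. This comes from a two-sided estimate valid for every weight vector. We then return to infinite classes and find the rates of finite-dimensional approximation at which the $L_{2,1}$ hypothesis becomes superfluous.

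The exponent can be understood as follows. Split the weights into dyadic scales according to rank. The $L_{2,1}$ norm adds the contributions of the scales, whereas the variance adds their squares, so weights spread evenly over $J$ scales can cost a factor $\sqrt J$. To realize this cost while its Brownian bridge stays bounded, a class needs about $J^2\log J$ dimensions for each scale. Thus $d\approx J^3\log J$. The upper bound uses a three-level truncation and a Gaussian comparison based on the matrix Chernoff inequality. For almost sure convergence we follow PW in combining the Ledoux–Talagrand–Zinn inequality with reverse martingales.

Throughout, classes are countable and consist of square integrable functions with $Pf=0$. Centering changes neither process. The envelope $F=\sup_{\mathcal F}|f|$ of a Donsker class is taken to be finite, $G_P$ is the $P$-Brownian bridge, and $\dim\mathcal F$ is the dimension of the linear span. The $\varepsilon_i$ are random signs and $R$ is a uniform random permutation, all independent of everything else. The letter $C$ denotes universal constants, and $\asymp$ means equality up to constant factors, which are universal in Section 2.

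## 2. Main results.

The proofs of the following statements are in Section 5. For $p\in\{1,2\}$ put

$$\Phi_p(\mathcal F)=\sup_{k\ge1}\big(E\|\mathbb X_k\|_{\mathcal F}^p\big)^{1/p}.$$

For $a\in\mathbb R^n$, let $a_1^*\ge a_2^*\ge\cdots$ be the ordered absolute values, followed by zeros. The *profile* $b(a)$ is the sequence

$$b_j(a)=2^{j/2}a^*_{2^j},\qquad j=0,1,\dots.$$

It satisfies $\|a\|_2^2\le\|b(a)\|_2^2\le2\|a\|_2^2$. For the vector $\mathbf a_n=(a_{ni})$ in (1.1), $\|b(\mathbf a_n)\|_1$ is comparable to the $L_{2,1}$ norm of the empirical distribution of the $W_{ni}-1$.

Let $q_1=4$ and $q_2=\infty$, and for $d\ge3$ define

$$\kappa_p(b,d)=\|b\|_2+\inf_{b=b'+b''}\big\{\|b'\|_1+t\,\|b''\|_{q_p}\big\},\qquad t=\Big(\frac d{\log d}\Big)^{1/4}.\tag{2.3}$$

**THEOREM 2.1.** *For $p\in\{1,2\}$, $d\ge3$ and every $a\in\mathbb R^n$,*

$$\sup E\Big\|\sum_{i=1}^na_i\delta_{X_i}\Big\|_{\mathcal F}\asymp\kappa_p(b(a),d),\tag{2.4}$$

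*where the supremum is over all $P$ and $\mathcal F$ with $\dim\mathcal F\le d$ and $\Phi_p(\mathcal F)\le1$.*

Maximizing over the weights gives the first two parts of the next result. The third part, which counts functions instead of dimensions, needs a short additional argument.

**COROLLARY 2.1.** *Let $n\ge2$, $d\ge3$ and $N\ge16$. Take the supremum of $E\|\hat{\mathbb X}_n\|_{\mathcal F}$ over nonnegative exchangeable weights with sum $n$ and $\operatorname{Var}W_{n1}\le1$, and over the pairs $(P,\mathcal F)$ specified below. Its order is:*

1. *$\min\{\sqrt{\log n},\,(d/\log d)^{1/6}\}$, for $\dim\mathcal F\le d$ and $\Phi_1(\mathcal F)\le1$;*
2. *$\min\{\sqrt{\log n},\,(d/\log d)^{1/8}\}$, for $\dim\mathcal F\le d$ and $\Phi_2(\mathcal F)\le1$;*
3. *$\min\{\sqrt{\log n},\,\sqrt{\log N/\log\log N}\}$, for $\#\mathcal F\le N$ and $\Phi_1(\mathcal F)\le1$.*

We turn to limit theorems. With their original labels, the hypotheses of PW are:

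- **A1.** Each row $(W_{n1},\dots,W_{nn})$ is exchangeable.
- **A2.** Each row is nonnegative and has sum $n$.
- **A3.** $\sup_n\|W_{n1}\|_{2,1}<\infty$.
- **A4.** $\lim_{\lambda\to\infty}\limsup_n\sup_{y\ge\lambda}y^2\Pr(W_{n1}\ge y)=0$.
- **A5.** $\|\mathbf a_n\|_2\to c\in(0,\infty)$ in probability.

We use A4 only through its consequence $\|\mathbf a_n\|_\infty\to0$ in probability. Call the bootstrap *consistent* if the dual bounded Lipschitz distance between the conditional law of $\hat{\mathbb X}_n$ and the law of $cG_P$ in $l^\infty(\mathcal F)$ tends to zero in outer probability. Call it *strongly consistent* if this happens almost surely. Under A1–A5, PW prove consistency for Donsker classes, and strong consistency if also $PF^2<\infty$.

To measure how far a class is from being finite-dimensional, put

$$e_p(\mathcal F,d)=\inf_\pi\ \sup_{k\ge d}\Big(E\sup_{f\in\mathcal F}|\mathbb X_k(f-\pi f)|^p\Big)^{1/p},\tag{2.5}$$

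where $\pi$ ranges over the maps from $\mathcal F$ to classes of dimension at most $d$. This quantifies the approximation property by which Pisier (1975) characterized the central limit theorem.

Let $\mathcal D_1$ be the collection of Donsker classes, over all $P$, and let $\mathcal D_2$ consist of those with $PF^2<\infty$. For $\mathcal F\in\mathcal D_p$ the numbers $e_p(\mathcal F,d)$ are finite and decrease to zero. This follows from asymptotic equicontinuity and the Hoffmann-Jørgensen inequality [see Van der Vaart and Wellner (1996), Section 2.3 and Appendix A.1]. Define

$$\mathcal D_p(\alpha)=\Big\{\mathcal F\in\mathcal D_p:\ \sum_{m\ge0}2^{m\alpha}e_p(\mathcal F,2^m)<\infty\Big\}.$$

Write $s_J(b)$ for the supremum of the sums of $J$ entries of $b$, and set

$$\psi_p(J)=J^{p+2}\log 2J,\qquad \Lambda_{p,\alpha}(b)=\sup_{J\ge1}\frac{s_J(b)}{\psi_p(J)^\alpha}.$$

Since $\Lambda_{p,0}(b)=\|b\|_1$, the following is a weakening of A3.

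- **A3$(p,\alpha)$.** The sequence $\Lambda_{p,\alpha}(b(\mathbf a_n))$ is bounded in probability.

**THEOREM 2.2.** *Let $p\in\{1,2\}$ and $0<\alpha<1/4$, and assume A1, A2, A4 and A5.*

*(i) Under A3$(p,\alpha)$ the bootstrap is consistent for every $\mathcal F\in\mathcal D_p(\alpha)$. If $p=2$, it is strongly consistent.*

*(ii) Suppose that the weights are random permutations of deterministic vectors, or are the iid weights of Example 3.1. If A3$(p,\alpha)$ fails, then $\|\hat{\mathbb X}_n\|_{\mathcal F}$ is not bounded in probability for some $\mathcal F\in\mathcal D_p(\alpha)$.*

We do not claim (ii) for arbitrary random arrays, whose dominant scales may themselves be random.

**THEOREM 2.3.** *Let $\alpha>0$, and consider all arrays satisfying A1, A2, A4 and A5.*

*(i) Every such bootstrap is consistent for every $\mathcal F\in\mathcal D_1$ with $e_1(\mathcal F,d)=O(d^{-\alpha})$ if and only if $\alpha>1/6$.*

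*(ii) Every such bootstrap is strongly consistent for every $\mathcal F\in\mathcal D_2$ with $e_2(\mathcal F,d)=O(d^{-\alpha})$ if and only if $\alpha>1/8$.*

*At each critical exponent there is a counterexample with iid weights of finite variance, for which $\|\hat{\mathbb X}_n\|_{\mathcal F}$ is not bounded in probability.*

The difference between the two exponents therefore comes from the moment used in (2.5), and not from the mode of convergence. Both are worst-case thresholds: a particular class with a slower rate may have other structure that makes A3 unnecessary.

## 3. Examples.

The calculations for Examples 3.1 and 3.3 are at the end of Section 5.

**EXAMPLE 3.1 (iid weights).** Let $W_{ni}=\xi_i/\bar\xi_n$, where the $\xi_i$ are iid and positive, with mean 1 and finite nonzero variance. Then A1, A2, A4 and A5 hold. Put

$$Q(u)=\inf\{y:\Pr(\xi_1>y)\le u\},\qquad\beta_l=2^{-l/2}Q(2^{-l}),\quad l\ge1.$$

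Condition A3$(p,\alpha)$ holds if and only if $\Lambda_{p,\alpha}(\beta)<\infty$. The "only if" part follows from the fact that, for each finite set $\mathcal L$ of positive integers,

$$\Pr\Big(\sum_{l\in\mathcal L}b_{\nu-l-1}(\mathbf a_{2^\nu})\ge\frac12\sum_{l\in\mathcal L}\beta_l-4\Big)\to1\quad\text{as }\nu\to\infty.\tag{3.6}$$

Membership of $\xi_1$ in the Lorentz space $L_{2,q}$, $1\le q\le2$, means that $\beta\in\ell_q$. By Hölder's inequality this is sufficient when $1-1/q\le(p+2)\alpha$.

**EXAMPLE 3.2 (Logarithmic tails).** In Example 3.1, let $\Pr(\xi_1>y)\asymp y^{-2}(\log y)^{-\gamma}$ for large $y$, where $1<\gamma<2$. The variance is finite, but A3 fails. Here $\beta_l\asymp l^{-\gamma/2}$, so $s_J(\beta)\asymp J^{1-\gamma/2}$. For $0<\alpha<1/4$, this bootstrap is therefore consistent throughout $\mathcal D_1(\alpha)$ exactly when $\gamma\ge2-6\alpha$. It is strongly consistent throughout $\mathcal D_2(\alpha)$ exactly when $\gamma\ge2-8\alpha$.

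**EXAMPLE 3.3 (The least favorable weights).** Let $1\le J\le\log_2n$. Put $u_i=(iJ)^{-1/2}$ for $i\le2^{J-1}$ and $u_i=0$ for the remaining $i\le n$. Define

$$W_{ni}=1+\sqrt n\,(u_{R(i)}-\bar u).$$

These weights satisfy A1 and A2, have variance at most one, and obey

$$b_j(\mathbf a_n)\ge\frac1{2\sqrt J},\qquad 0\le j<J.\tag{3.7}$$

They attain the orders in Corollary 2.1 for the values of $J$ in Table 1, capped at $\log_2n$.

**TABLE 1.** *Number of scales in the least favorable weights*

| Restriction on $\mathcal F$ | Normalization | Order of $J$ |
|---|---|---|
| dimension $d$ | $\Phi_1\le1$ | $(d/\log d)^{1/3}$ |
| dimension $d$ | $\Phi_2\le1$ | $(d/\log d)^{1/4}$ |
| $N$ functions | $\Phi_1\le1$ | $\log N/\log\log N$ |

## 4. Tools and technical results.

We freely use symmetrization and the contraction principle [Ledoux and Talagrand (1991), Chapters 4 and 6]. In particular, the expected norm of a sum of independent symmetric vectors does not increase when terms are shrunk, deleted or symmetrically truncated.

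In this section $Z$ is a symmetric, square integrable vector in a finite-dimensional space with seminorm $\|\cdot\|$, and $Z_1,Z_2,\dots$ are iid copies. We write $|\cdot|$ for a Euclidean norm and put

$$\Phi_p(Z)=\sup_k\Big(E\Big\|k^{-1/2}\sum_{i\le k}Z_i\Big\|^p\Big)^{1/p},\qquad Y_j=2^{-j/2}\sum_{i\in B_j}Z_i,\qquad B_j=\{2^j,\dots,2^{j+1}-1\}.$$

**LEMMA 4.1.** *Let $V_i$ be finitely many independent symmetric vectors in a Euclidean space of dimension at most $d$, where $d\ge3$. Suppose that $|V_i|\le v$ and $\sum EV_iV_i^T\preceq\sigma^2I$. If $G$ is standard Gaussian, then for every seminorm*

$$E\Big\|\sum V_i\Big\|\le C\min\Big\{\sigma+v\sqrt{\log d},\ \ \sigma d^{1/8}+\frac v{\sqrt{\log d}}\Big\}\,E\|G\|.\tag{4.8}$$

**PROOF OF LEMMA 4.1.** Take independent copies $V_{i1},\dots,V_{ir}$ of each $V_i$ and independent standard normal variables $g_{il}$. Put $S=\sum_{i,l}g_{il}V_{il}$. Condition on the $g_{il}$, and for each $i$ retain only the term with the largest $|g_{il}|$. Jensen's inequality then gives

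$$E\|S\|\ge E\Big\|\sum_i\max_l|g_{il}|\,V_i\Big\|\ge C^{-1}\sqrt{\log2r}\ E\Big\|\sum V_i\Big\|.$$

Given the $V_{il}$, the vector $S$ is Gaussian with covariance $\Gamma=\sum V_{il}V_{il}^T$. Hence $E\|S\|\le(E\lambda_{\max}(\Gamma))^{1/2}E\|G\|$.

The summands of $\Gamma$ are independent and positive semidefinite, with norms at most $v^2$, and $E\Gamma\preceq r\sigma^2I$. For such sums the matrix Chernoff inequality [Tropp (2015), Theorem 5.1.1] states that

$$E\lambda_{\max}(\Gamma)\le\theta^{-1}\big\{(e^\theta-1)r\sigma^2+v^2\log d\big\},\qquad\theta>0.$$

The choice $r=\theta=1$ gives the first bound. The choice $r=\lceil d^{1/8}\rceil$, $\theta=\frac18\log d$ gives the second. □

**LEMMA 4.2.** *For every symmetric Borel set $A$,*

$$E\|Z\|1_A(Z)\le C\,\Phi_1(Z)\sqrt{\Pr(Z\in A)}.$$

**PROOF OF LEMMA 4.2.** Let $q=\Pr(Z\in A)>0$ and $k=\lfloor1/q\rfloor\ge1/(2q)$. Restricting to the event that exactly one of $Z_1,\dots,Z_k$ lies in $A$, we get

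$$\sqrt k\,\Phi_1(Z)\ge E\Big\|\sum_{i\le k}Z_i1_A(Z_i)\Big\|\ge k(1-q)^{k-1}E\|Z\|1_A(Z).$$

Finally, $(1-q)^{k-1}\ge e^{-1}$. □

We shall twice need to smooth a finite, nonzero, nonnegative sequence $b$. On the same interval of indices put $\tilde b_j=\max_l2^{-|j-l|/4}b_l$. Then

$$b\le\tilde b,\qquad\tilde b_l\le2^{|j-l|/4}\,\tilde b_j,\qquad\|\tilde b\|_\infty=\|b\|_\infty,\qquad\|\tilde b\|_q\le C\|b\|_q\quad(q\ge1),\tag{4.9}$$

the last by Young's convolution inequality. The next lemma contains the upper bound.

**LEMMA 4.3.** *Let $Z$ take values in a space of dimension at most $d$, where $d\ge3$. For finitely supported $b\ge0$, the quantity $T(b)=E\|\sum_jb_jY_j\|$ satisfies*

$$T(b)\le C\kappa_1(b,d)\,\Phi_1(Z),\qquad T(b)\le C\kappa_2(b,d)\big\{\Phi_1(Z)+(E\|Z\|^2)^{1/2}\big\}.$$

**PROOF OF LEMMA 4.3.** Normalize so that $\Phi_1(Z)\le1$ and, in the case $p=2$, also $E\|Z\|^2\le1$. We show that

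$$T(b)\le C\big(\|b\|_2+t\|b\|_{q_p}\big).\tag{4.10}$$

This suffices. Indeed, the infimum in (2.3) may be restricted to $0\le b''\le b$, and $T(b'+b'')\le\|b'\|_1+T(b'')$.

By contraction and (4.9) we may replace $b$ by $\tilde b$. The coefficients $w_j=2^{-j/2}b_j$ then satisfy $w_{j+1}\le2^{-1/4}w_j$. By homogeneity we may assume $\|b\|_{q_p}=1$, so that $b_j\le1$.

Choose coordinates on the span of the support of $Z$ in which $EZZ^T=I$. Then $E|Z|^2\le d$, and $E\|G\|\le1$ by the central limit theorem. Put

$$u=t/\sqrt{\log d},\qquad v=t\sqrt{\log d}.$$

Split each summand $w_jZ_i$, $i\in B_j$, according as its Euclidean norm lies in $[0,u]$, $(u,v]$ or $(v,\infty)$.

*Small terms.* The first bound in (4.8), with $\sigma=\|b\|_2$, shows that these contribute at most $C(\|b\|_2+t)$.

*Middle terms.* Their total covariance is

$$E\Big[ZZ^T\sum_jb_j^2\,1\{u<w_j|Z|\le v\}\Big]\preceq(1+4\log_2\log d)\,I,$$

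because at most $1+4\log_2(v/u)$ of the indicators are nonzero. By the second bound in (4.8), they contribute at most

$$C\big\{d^{1/8}(1+4\log_2\log d)^{1/2}+t\big\}\le Ct.$$

*Large terms.* Put $y_j=v/w_j$. By the triangle inequality these terms contribute at most

$$\sum_j2^jw_jE\|Z\|1\{|Z|>y_j\}=\frac1v\sum_jb_j^2\,y_j\,E\|Z\|1\{|Z|>y_j\}.\tag{4.11}$$

The $y_j$ increase geometrically, so $\sum_jy_j^s1\{y_j<y\}\le Cy^s$ for $s=1,2$. If $p=1$, Lemma 4.2 and the Cauchy–Schwarz inequality bound (4.11) by

$$\frac Cv\,\|b\|_4^2\Big(\sum_jy_j^2\Pr(|Z|>y_j)\Big)^{1/2}\le\frac{C\sqrt d}v.$$

If $p=2$, it is at most $Cv^{-1}E(\|Z\|\,|Z|)\le C\sqrt d/v$. Since $\sqrt d/v=t$, (4.10) follows. □

That multipliers spread over many scales can destroy the central limit theorem was discovered by Ledoux and Talagrand (1986). The next construction produces this effect in the least possible dimension.

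Let $\mathcal J$ be a finite nonempty set of nonnegative integers. For $j\in\mathcal J$ take numbers $0<x_j\le1$ and positive integers $M_j$. Let $L\ge\log(e\sum M_j)$ and $\gamma_j=(L/M_j)^{1/2}$, and assume that

$$x_l\le2^{|j-l|/4}x_j,\qquad\gamma_j\le1,\qquad\sum_jx_j^2\gamma_j\le1.\tag{4.12}$$

Put $k_j=2^j/x_j^2$. Let $Z$ have independent symmetric coordinates $Z(j,m)$, for $j\in\mathcal J$ and $m\le M_j$. The coordinate $Z(j,m)$ has absolute value $\sqrt{k_j}$ with probability $1/(k_jM_j)$ and vanishes otherwise. Define

$$[z]_j=\max_{m\le M_j}|z(j,m)|,\qquad\|z\|=\max\Big\{\sum_{j\in A}[z]_j:\ A\subset\mathcal J,\ \sum_{j\in A}\gamma_j\le3\Big\}.$$

This is the supremum norm over a finite symmetric class of linear functions, of dimension at most $\sum M_j$.

**LEMMA 4.4.** *Under (4.12), $\Phi_1(Z)\le C$. For every $a$ there are independent events $E_j$ such that*

$$\frac{x_j^2}{2e}\le\Pr(E_j)\le x_j^2,\qquad\Big[\sum_ia_iZ_i\Big]_j\ge\frac{b_j(a)}{x_j}\ \text{ on }E_j.\tag{4.13}$$

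*Moreover, $E\|\sum a_iZ_i\|\ge(4e)^{-1}\sum_{j\in\mathcal J}b_j(a)x_j$.*

**PROOF OF LEMMA 4.4.** Fix $k$, and let $S=k^{-1/2}\sum_{i\le k}Z_i$ and $\mu_j=k/k_j$. By the definition of the norm,

$$\|S\|\le6+\sum_j([S]_j-2\gamma_j)_+.$$

The variable $\sqrt{\mu_j}\,S(j,m)$ is a sum of independent symmetric variables with values $0,\pm1$ and total variance $\mu_j/M_j$. There are three cases.

If $\mu_j<1$, counting the nonzero terms gives $E[S]_j\le\mu_j^{1/2}$.

If $1\le\mu_j\le M_j^2$, then

$$E[S]_j^4\le M_j\,ES(j,1)^4\le\mu_j^{-1}+3M_j^{-1}\le4\mu_j^{-1/2}.$$

If $\mu_j>M_j^2$, put $\theta=\sqrt{LM_j}$, so that $1\le\theta\le\sqrt{\mu_j}$ and $\theta\gamma_j=L$. Since $\cosh y-1\le y^2$ for $|y|\le1$, we have $Ee^{\theta S(j,m)}\le e^{\theta^2/M_j}=e^L$. Therefore

$$E([S]_j-2\gamma_j)_+\le Ee^{\theta([S]_j-2\gamma_j)}\le2M_je^{-L}.$$

The terms of the third kind sum to at most 1. Hence $E\|S\|\le7+2\sum_j\min(\mu_j^{1/2},\mu_j^{-1/8})$. This is bounded, because (4.12) gives $k_l/k_j\ge2^{(l-j)/2}$ for $l>j$.

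For (4.13), pad $a$ with zeros and assume by symmetry that $a=a^*$. Let $E_j$ be the event that exactly one of the variables $Z_i(j,m)$, $i\le2^j$, $m\le M_j$, is nonzero, and that this variable satisfies

$$Z_i(j,m)\sum_{l>2^j}a_lZ_l(j,m)\ge0.$$

The first requirement has probability between $x_j^2/e$ and $x_j^2$. Given the first, the second has probability at least $1/2$. On $E_j$, the coordinate $(j,m)$ of $\sum a_iZ_i$ has absolute value at least $a^*_{2^j}\sqrt{k_j}=b_j(a)/x_j$. Different $E_j$ involve different coordinates, so they are independent.

Let $A$ be the set of $j$ for which $E_j$ occurs. By (4.12) and Markov's inequality, the event $\sum_{l\in A\setminus\{j\}}\gamma_l\le2$ has probability at least $1/2$, and it is independent of $E_j$. Thus

$$\Pr\Big(j\in A,\ \sum_{l\in A}\gamma_l\le3\Big)\ge\frac{x_j^2}{4e}.$$

Using $A$ in the definition of the norm whenever it is admissible proves the last assertion. □

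**LEMMA 4.5.** *Let $p\in\{1,2\}$ and $\#\mathcal J=J$. There are a law $P$ and a finite class $\mathcal F=-\mathcal F$, with $\dim\mathcal F\le C_0\psi_p(J)$ and $\Phi_p(\mathcal F)\le C$, that have the following property. For each $a$, with $B=\sum_{j\in\mathcal J}b_j(a)$, there is a random variable $U$ such that*

$$\Big\|\sum a_i\delta_{X_i}\Big\|_{\mathcal F}\ge U,\qquad0\le U\le B,\qquad EU\ge B/6.$$

*Here $C_0$ is universal. If $p=1$, then also $\log\#\mathcal F\le CJ\log2J$.*

**PROOF OF LEMMA 4.5.** Take $x_j=1$, $M_j=M=\lceil CJ^2\log2J\rceil$ and $L=\log(eJM)$. For large $C$ we have $J^2L\le M$. Then (4.12) holds and $\|z\|=\sum_j[z]_j$, which is a maximum of $(2M)^J$ linear functions. With $U=\sum_jb_j(a)1_{E_j}$, this settles $p=1$.

For $p=2$, take $J$ independent copies of this vector. Use the average of their norms as the norm, and the average of the corresponding variables as $U$. The value of $\Phi_1$ is unchanged. For each $k$, the norm of the normalized sum is $J^{-1}$ times a sum of $J^2$ independent variables of the form $[S]_j$. Each satisfies $E[S]_j^2\le\sum_mES(j,m)^2=1$. So the norm has variance at most 1, and $\Phi_2^2\le\Phi_1^2+1$. □

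**LEMMA 4.6.** *Let $p\in\{1,2\}$, let $\mathcal J_r$, $r\ge1$, be sets of sizes $J_r$, and let $\theta_r>0$ be summable. There is $\mathcal F\in\mathcal D_p$ with the following properties.*

*(a) If $I$ is finite and $d\ge C_0\sum_{r\in I}\psi_p(J_r)$, then $e_p(\mathcal F,d)\le C\sum_{r\notin I}\theta_r$.*

*(b) For each $a$, with $B=\sum_r\theta_r\sum_{j\in\mathcal J_r}b_j(a)$,*

$$\Pr\Big(\Big\|\sum a_i\delta_{X_i}\Big\|_{\mathcal F}\ge\frac B{12}\Big)\ge\frac1{12}.$$

**PROOF OF LEMMA 4.6.** Realize the classes $\mathcal F_r$ of Lemma 4.5 on a product space. Let $\mathcal F$ consist of all finite sums $\sum_r\theta_rf_r$ with $f_r\in\mathcal F_r$. Then $\|\cdot\|_{\mathcal F}=\sum_r\theta_r\|\cdot\|_{\mathcal F_r}$. In particular $PF^p<\infty$, and we discard the null set where $F$ is infinite.

Let $\pi$ retain the summands with $r\in I$. The remainder class has $\Phi_p\le C\sum_{r\notin I}\theta_r$, which proves (a). Since $\pi$ has finite range, the same bound gives asymptotic tightness of $\mathbb X_k$, so $\mathcal F$ is Donsker.

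Finally, $U=\sum\theta_rU_r$ lies in $[0,B]$, and $B/6\le EU\le B/12+B\Pr(U\ge B/12)$. This proves (b). □

The last two lemmas allow us to condition on the data. The second inequality below is a weighted relative of the comparison of Hoeffding (1963) that PW use.

**LEMMA 4.7.** *Let $z_1,\dots,z_n$ be fixed vectors, and let $I_1,\dots,I_n$ be iid uniform on $\{1,\dots,n\}$. Then*

$$E\Big\|\sum a_iz_{R(i)}\Big\|\le4E\Big\|\sum a_i\varepsilon_iz_{R(i)}\Big\|\quad\text{if }\sum a_i=0,\tag{4.14}$$

$$E\Big\|\sum a_i\varepsilon_iz_{R(i)}\Big\|\le2E\Big\|\sum a_i\varepsilon_iz_{I_i}\Big\|\quad\text{for all }a.\tag{4.15}$$

**PROOF OF LEMMA 4.7.** Let $\tau$ be a uniform random involution with at most one fixed point. If $\sum a_i=0$, then $Ea_{\tau(i)}=-\theta a_i$, where $\theta=1/(n-1)$ for even $n$ and $\theta=0$ for odd $n$. Hence

$$(1+\theta)\sum_ia_iz_{R(i)}=E_\tau\sum_{i<\tau(i)}(a_i-a_{\tau(i)})(z_{R(i)}-z_{R(\tau(i))}).$$

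Exchanging $R(i)$ and $R(\tau(i))$ preserves the law of $R$, so independent signs may be inserted in the last sum. Expanding the product gives four sums, each distributed as a subsum of $\sum a_i\varepsilon_iz_{R(i)}$. This proves (4.14).

For (4.15), choose one index uniformly from each group of indices that share a value of $I_i$, and let $A$ be the chosen set. Extend $(I_i)_{i\in A}$ uniformly to a permutation $R$. By symmetry, $R$ is uniform and independent of $A$, and $\Pr(i\in A)=1-(1-1/n)^n\ge1/2$ for every $i$. Delete the terms outside $A$, and then apply Jensen's inequality to the average over $A$. □

**LEMMA 4.8.** *In the setting of Lemma 4.3 there is a function $\Theta$ of $(Z_i)$ with $(E\Theta^{3/2})^{2/3}\le C\Phi_2(Z)$ such that*

$$E_{R,\varepsilon}\Big\|\sum_{j\le h}b_j2^{-j/2}\sum_{i\in B_j}\varepsilon_iZ_{R(i)}\Big\|\le\kappa_2(b,d)\,\Theta$$

*for all $h$ and all $b_0,\dots,b_h\ge0$. Here $R$ permutes $\{1,\dots,N\}$, with $N=2^{h+1}-1$.*

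**PROOF OF LEMMA 4.8.** Fix the $Z_i$, and let $\hat Z=\varepsilon Z_I$ with $I$ uniform on $\{1,\dots,N\}$. By (4.15) and Lemma 4.3, the left side is at most

$$C\kappa_2(b,d)\Big\{\Phi_1(\hat Z)+\Big(N^{-1}\sum_{i\le N}\|Z_i\|^2\Big)^{1/2}\Big\}.$$

By the maximal inequality for averages, the supremum over $N$ of the second term in braces exceeds $y$ with probability at most $E\|Z\|^2/y^2$. It therefore has the required $L_{3/2}$ bound.

For the first term, write $\sum_{i\le k}\hat Z_i=\sum_{l\le N}K_lZ_l$. The signed counts $K_l$ are exchangeable, and their joint law is invariant under changes of sign. With $\lambda=k/N$, we have $EK_1^4\le\lambda+3\lambda^2$. This implies $\|K_1/\sqrt\lambda\|_{2,1}\le C$. For $\lambda\ge1$ use the fourth moment directly; for $\lambda<1$ use

$$\|K_1\|_{2,1}=\sum_{r\ge1}\Pr(|K_1|\ge r)^{1/2}\le2\sqrt\lambda\sum_{r\ge1} r^{-2}.$$

Lemma 4.1 of PW, with $n_0=0$, states that for nonnegative exchangeable $\zeta_l$ independent of the signs,

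$$E\Big\|N^{-1/2}\sum_{l\le N}\zeta_l\varepsilon_lz_l\Big\|\le\|\zeta_1\|_{2,1}\max_{l\le N}E\Big\|l^{-1/2}\sum_{i\le l}\varepsilon_iz_{R(i)}\Big\|.$$

Take $\zeta_l=|K_l|/\sqrt\lambda$. We obtain $\Phi_1(\hat Z)\le CE(H\mid\mathcal T_N)$, where

$$H=\sup_lE_\varepsilon\Big\|l^{-1/2}\sum_{i\le l}\varepsilon_iZ_i\Big\|$$

and $\mathcal T_N$ consists of the events invariant under permutations of $Z_1,\dots,Z_N$.

The quantitative Ledoux–Talagrand–Zinn inequality [Ledoux and Talagrand (1988), in the form recorded by PW after their (5.45)] is

$$\Pr\big(H>4\Phi_1(Z)+10y\big)\le C\,E\|Z\|^2\big(\Phi_1(Z)y^{-3}+y^{-2}\big),\qquad y>0.$$

Thus $(EH^{3/2})^{2/3}\le C\Phi_2(Z)$. Doob's inequality for the reverse martingale $E(H\mid\mathcal T_N)$ completes the proof. □

## 5. Proofs for Sections 2 and 3.

**PROOF OF THEOREM 2.1.** Write $b=b(a)$, and assume $a\ne0$. The vector $Z=\varepsilon\delta_X$ satisfies $\Phi_p(Z)\le2\Phi_p(\mathcal F)$. Since $a_i^*\le2^{-j/2}b_j$ for $i\in B_j$, symmetrization and contraction give $E\|\sum a_i\delta_{X_i}\|_{\mathcal F}\le2T(b)$. The upper bound follows from Lemma 4.3.

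Let $\Delta$ be the supremum in (2.4). A class consisting of one standard normal function shows that $\|b\|_2\le C\Delta$. It remains to bound the infimum $K$ in (2.3) by $C\Delta$.

*The case $p=1$.* By duality, $K=\sum b_jy_j$ for some finite sequence with $0\le y_j\le1$ and $\|y\|_{4/3}\le t$. By (4.9), there is a universal $\eta\in(0,1]$ such that $x=\eta\tilde y$ satisfies

$$\sum_j(x_j/t)^{4/3}\le\tfrac12.\tag{5.16}$$

Put $L=\log(ed)\le2\log d$, and define

$$\mathcal J=\{j:d(x_j/t)^{4/3}\ge2L\},\qquad M_j=\lfloor d(x_j/t)^{4/3}\rfloor.$$

Then $\sum M_j\le d$. For $j\in\mathcal J$ we have $M_j\ge\frac d2(x_j/t)^{4/3}\ge L$. Since $d/\log d=t^4$, it follows that

$$\gamma_j\le1,\qquad x_j^2\gamma_j\le2(x_j/t)^{4/3}.$$

Hence (4.12) holds, by (4.9) and (5.16). Lemma 4.4 gives $\sum_{j\in\mathcal J}b_jx_j\le C\Delta$, which is also true if $\mathcal J$ is empty.

For $j\notin\mathcal J$ we have $x_j^{2/3}\le2t^{-4/3}$, so (5.16) gives $\sum_{j\notin\mathcal J}x_j^2\le1$. Consequently

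$$\eta K\le\sum_jb_jx_j\le C\Delta+\|b\|_2\le C\Delta.$$

*The case $p=2$.* Let $J$ be the largest positive integer with $C_0\psi_2(J)\le d$. If there is none, then $t\le C$ and $K\le C\|b\|_2$. Otherwise $t\le CJ$. Placing the $J$ largest entries of $b$ in $b'$ gives

$$K\le(1+t/J)\,s_J(b)\le Cs_J(b).$$

Lemma 4.5, applied to the indices of these entries, gives $s_J(b)\le C\Delta$. □

**PROOF OF COROLLARY 2.1.** Since $E\|\mathbf a_n\|_2^2=\operatorname{Var}W_{n1}$, it suffices to prove the upper bounds for fixed $a$ with $\|a\|_2=1$. Its profile $b$ has at most $1+\log_2n$ nonzero entries. Hence $\kappa_p\le2\|b\|_1\le C\sqrt{\log n}$ in every dimension.

Placing the $J$ largest entries in $b'$ gives

$$\kappa_1(b,d)\le C(J^{1/2}+tJ^{-1/4}),\qquad\kappa_2(b,d)\le C(J^{1/2}+tJ^{-1/2}).$$

The choice $J=\lceil t^{4/(p+2)}\rceil$ proves the upper bounds in parts 1 and 2.

Conversely, Hölder's inequality gives $\kappa_p(b,d)\ge s_J(b)$ for $J\le t^{4/(p+2)}$. The weights of Example 3.3 have a deterministic profile with $s_J\ge\sqrt J/2$. Take $J=\lfloor\min\{t^{4/(p+2)},\log_2n\}\rfloor$ and apply Theorem 2.1.

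The lower bound in part 3 follows from the same weights and Lemma 4.5, using the largest $J\le\log_2n$ with $CJ\log2J\le\log N$. If there is no such $J$, then $N$ is bounded and one normal function suffices.

For the upper bound in part 3, put $\ell=\log N$, $v=(\log\ell/\ell)^{1/2}$ and $Z=\varepsilon\delta_X$. Lemma 4.2 with $A=\{\|z\|>y\}$ gives first $\Pr(Z\in A)^{1/2}\le C/y$, and then $E\|Z\|1_A(Z)\le C/y$. Hence the terms with $\|a_iZ_i\|>v$ contribute at most $C\sum a_i^2/v=C/v$.

Let $S$ be the sum of the remaining terms. Consider at most $K$ linear forms $h$, each bounded by $2v$ on every summand and satisfying $Eh(S)^2\le\sigma^2$. The usual exponential moment bound gives

$$E\max_h|h(S)|\le\frac{2v}\theta\Big(\log2K+\frac{\sigma^2}{4v^2}\cosh\theta\Big),\qquad\theta>0.\tag{5.17}$$

Since $E\|G_P\|_{\mathcal F}\le1$, the variances in $\mathcal F$ are bounded by $C$. Sudakov's inequality provides an $\ell^{-1/4}$-net of $\mathcal F$ in $L_2(P)$ whose log-cardinality is at most $C\sqrt\ell$. Apply (5.17) to the net with $\theta=1$. Apply it to the differences between members of $\mathcal F$ and their nearest net points with $\theta=\frac12\log\ell$. Both bounds are at most $C/v$, as required. □

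**PROOF OF THEOREM 2.2(i).** Let $\mathcal K_n(\Lambda,\eta)$ be the set of $a\in\mathbb R^n$ with

$$\sum a_i=0,\qquad\|a\|_2\le\Lambda,\qquad\Lambda_{p,\alpha}(b(a))\le\Lambda,\qquad\|a\|_\infty\le\eta.$$

We first check that the profile $b$ of such a vector satisfies

$$\kappa_p(b,d)\le C_\alpha\Lambda d^\alpha,\qquad d\ge3.\tag{5.18}$$

Take $J=\lceil t^{4/(p+2)}\rceil$, so that $\psi_p(J)\le Cd$, and place the $J$ largest entries in $b'$. Then $\|b'\|_1\le\Lambda\psi_p(J)^\alpha$. The $l$th largest entry of $b$ is at most $\Lambda\psi_p(l)^\alpha/l$. For $p=2$ this gives $t\|b''\|_\infty\le\Lambda\psi_2(J)^\alpha$. For $p=1$, since $\alpha<1/4$,

$$t\|b''\|_4\le J^{3/4}\Lambda\Big(\sum_{l>J}l^{12\alpha-4}(\log2l)^{4\alpha}\Big)^{1/4}\le C_\alpha\Lambda\psi_1(J)^\alpha.$$

This proves (5.18).

Choose maps $\pi_m$ as in (2.5), for $d=2^m$, whose errors $\rho_m$ satisfy $\sum2^{m\alpha}\rho_m<\infty$. Put

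$$\mathcal R_m=\{f-\pi_mf:f\in\mathcal F\},\qquad\mathcal G_m=\{\pi_mf-\pi_{m-1}f:f\in\mathcal F\}.$$

Then $\dim\mathcal G_m\le2^{m+1}$. The finite-dimensional central limit theorem and Fatou's lemma give $E\|G_P\|_{\mathcal R_m}\le\rho_m$. By A1, we may represent $\hat{\mathbb X}_n$ conditionally on the data as $\sum a_{ni}\delta_{X_{R(i)}}$.

*Finite-dimensional convergence.* Fix $h$. By the strong law, for almost every data sequence, each $g$ in the span of $\pi_h\mathcal F$ has uniformly square integrable empirical distributions, with variances tending to $Pg^2$.

Apply Hájek's theorem in the form of PW's Lemma 4.6, with the weights as the constants and the permuted data as the exchangeable array. It gives

$$\sum_ia_{ni}\,g(X_{R(i)})\Rightarrow N(0,c^2Pg^2)$$

for deterministic vectors with sum zero, $\|\mathbf a_n\|_2\to c$ and $\|\mathbf a_n\|_\infty\to0$. Passing to almost surely convergent subsequences extends this to our random weights.

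The class $\pi_h\mathcal F$ is bounded in $L_2(P)$, since $\mathcal F$ and $\mathcal R_h$ are. The Cramér–Wold device therefore gives

$$\hat{\mathbb X}_n\circ\pi_h\Rightarrow cG_P\circ\pi_h\quad\text{in }l^\infty(\mathcal F),\ \text{a.s.}\tag{5.19}$$

*The remainder.* Fix $a\in\mathcal K_n(\Lambda,\eta)$ with profile $b$. Let $j_n$ be the largest $j$ with $2^{j+1}-1\le n$. The blocks $B_0,\dots,B_{j_n}$ cover the first $\lceil n/2\rceil$ indices. Form $Y_j$ from $Z_i=\varepsilon_i\delta_{X_i}$, and let $\mathcal S_n$ be the $\sigma$-field of data events invariant under permutations of $X_1,\dots,X_n$.

Use (4.14), split $a^*$ into two halves, and apply contraction to each half. This gives

$$E_R\Big\|\sum_ia_i\delta_{X_{R(i)}}\Big\|_{\mathcal R_h}\le8\,E\Big(\Big\|\sum_{j\le j_n}b_jY_j\Big\|_{\mathcal R_h}\,\Big|\,\mathcal S_n\Big).\tag{5.20}$$

At each scale $j\ge h$, telescope $f-\pi_hf$ as far as $\pi_j$. The norm on the right of (5.20) is then at most

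$$2^{h/2}\eta\sum_{j<h}\|Y_j\|_{\mathcal R_h}+2\Lambda\sum_{j\ge h}\|Y_j\|_{\mathcal R_j}+\sum_{m>h}\Big\|\sum_{m\le j\le j_n}b_jY_j\Big\|_{\mathcal G_m}.\tag{5.21}$$

By symmetrization, $\|Y_j\|_{\mathcal R_j}$ has $L_p$ norm at most $2\rho_j$. By contraction, the terms of the first sum are also in $L_p$.

For the $m$th term of the last sum, form the iid symmetric vectors

$$Z_l'=2^{-m/2}\sum_{l2^m\le i<(l+1)2^m}Z_i,\qquad l\ge1.$$

In the seminorm of $\mathcal G_m$ they satisfy $\Phi_p(Z')\le2(\rho_m+\rho_{m-1})$. Their dyadic block sums are $Y'_{j-m}=Y_j$.

If $p=1$, take expectations in (5.21) and use Lemma 4.3 and (5.18). Shifting $b$ or deleting entries does not increase $\kappa_p$. We obtain, uniformly in $n$ and $a\in\mathcal K_n(\Lambda,\eta)$,

$$E\Big\|\sum_ia_i\delta_{X_{R(i)}}\Big\|_{\mathcal R_h}\le\eta U_h+\Lambda U_h',\tag{5.22}$$

with constants $U_h<\infty$ and $U_h'=C_\alpha\sum_{m\ge h}2^{m\alpha}\rho_m\to0$.

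If $p=2$, let $\Theta_m$ be given by Lemma 4.8 for $(Z_l')$. The vectors $Z'_l$ with $l<2^{j_n-m+1}$ use only observations with index at most $n$. Permuting the underlying blocks and changing their signs preserves the joint law and fixes every event in $\mathcal S_n$. Hence

$$E\Big(\Big\|\sum_{m\le j\le j_n}b_jY_j\Big\|_{\mathcal G_m}\,\Big|\,\mathcal S_n\Big)\le\kappa_2(b,2^{m+1})\,E(\Theta_m\mid\mathcal S_n).$$

By continuity in $b$, one null set serves for all $b$, $m$ and $n$. Doob's inequality gives

$$E\sup_nE(\Theta_m\mid\mathcal S_n)\le C(\rho_m+\rho_{m-1}),\qquad E\sup_nE\big(\|Y_j\|_{\mathcal R_j}\mid\mathcal S_n\big)\le C\rho_j.$$

It also shows that the conditional expectations of the first sum in (5.21) are almost surely bounded in $n$. Therefore (5.22) holds with $E_R$ in place of $E$, where now $U_h$ and $U_h'$ depend on the data but not on $n$, $a$, $\eta$ or $\Lambda$. We have $U_h<\infty$ a.s. By (5.18), $U_h'$ may be taken to be the tail of a nonnegative series with summable expectations, so $U_h'\to0$ a.s.

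*Conclusion.* Compare the conditional law of $\hat{\mathbb X}_n$ successively with those of $\hat{\mathbb X}_n\circ\pi_h$, $cG_P\circ\pi_h$ and $cG_P$. By (5.19) and (5.22), the upper limit of the bounded Lipschitz distance is at most

$$2\limsup_n\Pr\big(\mathbf a_n\notin\mathcal K_n(\Lambda,\eta)\big)+\eta U_h+\Lambda U_h'+c\rho_h.$$

This holds in outer expectation if $p=1$, and almost surely if $p=2$. By A4 the first term does not depend on $\eta>0$. By A5 and A3$(p,\alpha)$ it tends to zero as $\Lambda\to\infty$. Let $\eta\to0$, then $h\to\infty$, and then $\Lambda\to\infty$. □

**PROOF OF THEOREM 2.2(ii).** If A3$(p,\alpha)$ fails, there are integers $n_r$ and deterministic sets $\mathcal J_r$, of sizes $J_r$, such that

$$\Pr\Big(\sum_{j\in\mathcal J_r}b_j(\mathbf a_{n_r})\ge4^r\psi_p(J_r)^\alpha\Big)\ge\frac12.$$

For permuted deterministic weights this holds because the profile is not random. For iid weights it follows from $\Lambda_{p,\alpha}(\beta)=\infty$ and (3.6).

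Put $D_r=2^rC_0\psi_p(J_r)$ and $\theta_r=2^{-r}D_r^{-\alpha}$, and take $\mathcal F$ from Lemma 4.6. For $d=2^m$, part (a) applies with $I=\{r:D_r\le2^m\}$. Thus

$$\sum_m2^{m\alpha}e_p(\mathcal F,2^m)\le C\sum_r\theta_r\sum_{2^m<D_r}2^{m\alpha}\le C_\alpha\sum_r2^{-r}<\infty.$$

Now apply part (b) conditionally on the weights. With probability at least $1/24$,

$$\|\hat{\mathbb X}_{n_r}\|_{\mathcal F}\ge C_0^{-\alpha}2^{r(1-\alpha)}/12,$$

and the right side tends to infinity. □

**PROOF OF THEOREM 2.3.** Put $\alpha_p=1/(2p+4)$. Since $s_J(b)\le\sqrt J\,\|b\|_2$, condition A5 implies A3$(p,\alpha_p)$. If $\mathcal F\in\mathcal D_p$ and $e_p(\mathcal F,d)=O(d^{-\alpha})$ with $\alpha>\alpha_p$, then $\mathcal F\in\mathcal D_p(\alpha_p)$. Theorem 2.2(i) gives both positive assertions.

Consistency implies that $\|\hat{\mathbb X}_n\|_{\mathcal F}$ is bounded in probability. It therefore remains to construct the counterexample at $\alpha=\alpha_p$, which also serves for every smaller $\alpha$.

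Take iid weights with

$$\Pr(\xi_1>y)\asymp y^{-2}(\log y)^{-1}(\log\log y)^{-4/3}\quad\text{for large }y.$$

The variance is finite, and $\beta_l\asymp l^{-1/2}(\log(l+1))^{-2/3}$. Put $J_r=2^r$ and $\theta_r=\psi_p(2^r)^{-\alpha_p}$. Then $\sum\theta_r<\infty$, while

$$\theta_r\sum_{l\in B_r}\beta_l\asymp r^{-2/3-\alpha_p}$$

is not summable. Partition the positive integers into finite intervals $I_s$ such that the sum of these terms over $r\in I_s$ is at least $s$.

For each $s$ choose a large $\nu_s$, and set $n_s=2^{\nu_s}$ and $\mathcal J_r=\{\nu_s-l-1:l\in B_r\}$ for $r\in I_s$. By (3.6), we can choose $\nu_s$ so that, with probability at least $1/2$,

$$\sum_{r\in I_s}\theta_r\sum_{j\in\mathcal J_r}b_j(\mathbf a_{n_s})\ge\frac s2-4\sum_r\theta_r.$$

Take $\mathcal F$ from Lemma 4.6. By part (b), $\|\hat{\mathbb X}_n\|_{\mathcal F}$ is not bounded in probability.

For large $d$, let $r$ be maximal with $C_0\sum_{i\le r}\psi_p(2^i)\le d$. Geometric growth gives $d\le C\psi_p(2^{r+1})$. Part (a) then yields $e_p(\mathcal F,d)\le C\theta_{r+1}\le Cd^{-\alpha_p}$. □

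It remains to verify the examples.

**EXAMPLE 3.1 (iid weights).** Conditions A1 and A2 are immediate, and A5 follows from the law of large numbers. Since $W_{n1}\le n$,

$$y^2\Pr(W_{n1}\ge y)\le y^2\Pr(\xi_1\ge y/2)+n^2\Pr(\bar\xi_n<1/2).$$

The last probability is exponentially small because $\xi_1\ge0$. This gives A4.

Write $\xi_i=Q(U_i)$ with $U_i$ iid uniform, and let $U_{(i)}$ be the increasing order statistics. The profile of $(W_{ni}/\sqrt n)$ is

$$b_j^\circ=\bar\xi_n^{-1}(2^j/n)^{1/2}Q(U_{(2^j)}),\qquad2^j\le n.$$

Decreasing rearrangement is a contraction in the maximum norm, so

$$\|b(\mathbf a_n)-b^\circ\|_1\le\sum_{2^j\le n}(2^j/n)^{1/2}\le4.\tag{5.23}$$

Let $2^{\nu-1}<n\le2^\nu$ and $k\ge1$. By Daniels' identity [Shorack and Wellner (1986), Chapter 9], the event that $U_{(i)}\ge2^{-k}i/n$ for all $i$ has probability $1-2^{-k}$. On this event,

$$b_j^\circ\le\bar\xi_n^{-1}\,2^{(k+1)/2}\beta_{\nu+k-j}.$$

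Together with (5.23), this shows that $\Lambda_{p,\alpha}(\beta)<\infty$ implies A3$(p,\alpha)$.

Conversely, let $n=2^\nu$ and fix $l$. With probability tending to one, $U_{(n2^{-l-1})}\le2^{-l}$ and $\bar\xi_n\le\sqrt2$. In that case $b^\circ_{\nu-l-1}\ge\beta_l/2$. With (5.23), this proves (3.6).

**EXAMPLE 3.3 (The least favorable weights).** We have $\|u\|_2^2\le J^{-1}(1+(J-1)\log2)\le1$. Hence $\sqrt n\,\bar u\le1$, so the weights are nonnegative. Also $\operatorname{Var}W_{n1}=\sum_i(u_i-\bar u)^2\le1$.

Fix $i\le2^{J-1}$, so that $i\le n/2$. If $\bar u\le u_i/2$, the first $i$ entries of $u-\bar u$ are at least $u_i/2$. Otherwise the zero entries of $u$, of which there are at least $n/2$, give entries of $u-\bar u$ with absolute value above $u_i/2$. In both cases $a_i^*\ge u_i/2$. Taking $i=2^j$ proves (3.7).

## REFERENCES

EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

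GINÉ, E. and ZINN, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

GINÉ, E. and ZINN, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* **18** 851–869.

HÁJEK, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32** 506–523.

HAN, Q. and WELLNER, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286–2319.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

LEDOUX, M. and TALAGRAND, M. (1986). Conditions d'intégrabilité pour les multiplicateurs dans le TLC banachique. *Ann. Probab.* **14** 916–921.

LEDOUX, M. and TALAGRAND, M. (1988). Un critère sur les petites boules dans le théorème limite central. *Probab. Theory Related Fields* **77** 29–47.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, New York.

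MAILLARD, G. and SAUMARD, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

MASON, D. M. and NEWTON, M. A. (1992). A rank statistics approach to the consistency of a general bootstrap. *Ann. Statist.* **20** 1611–1624.

MENDELSON, S. (2016). On multiplier processes under weak moment assumptions. arXiv:1601.06523.

PISIER, G. (1975). Le théorème de la limite centrale et la loi du logarithme itéré dans les espaces de Banach. *Séminaire Maurey–Schwartz 1975–1976*. École Polytechnique, Paris.

PRÆSTGAARD, J. and WELLNER, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* **21** 2053–2086.

RUBIN, D. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

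TROPP, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
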